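# Depthwise Transfer at Infinite Width: A First-Order Barrier and a Second-Order Residual Block

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual networks with μP and $1/\sqrt L$ branches approach a feature-learning limit as the depth $L$ grows. Bordelon, Noci, Li, Hanin and Pehlevan estimate the depth error of this approximation as $O(1/L)$ and ask that a parameterization make such errors as small as possible. We study whether this rate can be improved, at infinite width and for a fixed number of SGD steps.

If each weight matrix is used once per forward pass, it cannot. Take any wiring of $L$ one-matrix blocks with fixed scalar skip coefficients and any layerwise learning rates. Its error on a two-step linear task is at least $c/L$, in the worst case over the branch multiplier and the input, hidden and output learning rates. The cause is a sharp inequality for the Jacobian spectrum, in which the ordinary ResNet is extremal.

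Reusing a matrix removes the barrier. We give a midpoint block with the cost of two ordinary layers. For every smooth activation with bounded derivatives, its trained predictions converge to the same limit at rate $1/L^2$, as do nondegenerate optimal hyperparameters.

## 1 Introduction

Tuning a large network through a small proxy works when both are close to a common scaling limit. Bordelon et al. (2023) obtain such a limit across depth by combining μP with residual branches of size $1/\sqrt L$. One of their three requirements for a parameterization is that its finite-size error be minimal (their Section 4 and Appendix J). Their Appendix I puts the depth contribution to this error at $O(1/L)$, the error of an Euler discretization.

Euler's method is usually easy to improve. A Runge–Kutta method only needs a few extra skip connections, and a higher-order network would allow a much shallower proxy at the same accuracy.

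**Question:** ***Can a network with $L$ weight matrices reproduce the infinite-depth training dynamics with error $o(1/L)$?***

We answer this at infinite width and a fixed training horizon. The answer depends on whether weights are reused.

- **Untied networks cannot.** For arbitrary fixed scalar skip coefficients and layerwise learning rates, the worst-case error over a fixed box of hyperparameters is at least $c/L$. Two SGD steps with linear activation suffice to show this (Proposition 1).
- **The obstruction comes from feature learning.** It follows from an exact inequality between the Jacobian's kurtosis and the mean path length (Proposition 2). In the lazy limit of the same linear model, an untied wiring attains error $O(1/L!)$.
- **A tied block can.** For smooth activations with bounded derivatives, it has error $O(1/L^2)$, including all derivatives in the hyperparameters (Proposition 3). Both rates carry over to optimal hyperparameters in the sense of Proposition 4.

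Section 2 defines the models. Sections 3 and 4 state the lower and upper bounds, and Sections 5 and 6 discuss earlier work and limitations. Complete proofs are in the appendices.

## 2 Framework for Comparing Depth Discretizations

The parameters $\theta$ consist of $W^0\in\mathbb R^{N\times D}$, $W^1,\dots,W^L\in\mathbb R^{N\times N}$ and $w\in\mathbb R^N$. All entries are initially independent standard Gaussians. A network maps the embedding $z_0=W^0x/\sqrt D$ to a vector $h_{\rm out}$ and returns $f=N^{-1}w\cdot\phi(h_{\rm out})$. Throughout, $\phi$ is smooth and its derivatives of every positive order are bounded. The identity, tanh, GELU and SiLU all qualify.

**The ResNet** has a branch multiplier $\beta$ and applies

$$h\mapsto h+\frac{\beta}{\sqrt{LN}}W^\ell\phi(h),\qquad \ell=1,\dots,L.\tag{1}$$

Bordelon et al. use $L-1$ such blocks, which does not affect the limit.

**An untied wiring** is specified by real numbers $A_{ij}$ for $0\le j<i\le L+1$ and real learning rate multipliers $\lambda_0,\dots,\lambda_{L+1}$. It computes

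$$h_i=\sum_{j<i}A_{ij}z_j,\qquad z_i=\frac{\beta}{\sqrt N}W^i\phi(h_i)\quad(1\le i\le L),\qquad h_{\rm out}=h_{L+1}.\tag{2}$$

These numbers may depend on $L$ in any way, with no sign, size or sparsity constraint. The class contains layer-dependent branch and skip scales, dense skip connections, multiple streams with fixed scalar mixing, and explicit Runge–Kutta blocks with a separate matrix per stage. The ResNet has $A_{i0}=1$, $A_{ij}=L^{-1/2}$ for $j\ge1$, and $\lambda\equiv1$.

**Training.** The learning rates are $\eta_0=\lambda_0\eta_{\rm in}$ for $W^0$, $\eta_j=\lambda_j\eta$ for the hidden matrix $W^j$, and $\eta_{L+1}=\lambda_{L+1}\eta_{\rm out}$ for $w$. Let $\Lambda$ multiply each parameter block by its rate. For inputs $x_0,\dots,x_T$, set

$$\theta_t=\theta_0+N\sum_{s<t}\Delta_{ts}\,\Lambda\nabla_\theta f(x_s;\theta_s),\qquad f_t=f(x_t;\theta_t).\tag{3}$$

The error signal $\Delta_{ts}$ is a smooth function of $f_0,\dots,f_{t-1}$ and the hyperparameters, with derivatives of polynomial growth. This covers minibatches, momentum, schedules and evaluation on test points. The feature learning scale $\gamma_0>0$ of Bordelon et al. can also be absorbed into $\Delta_{ts}$.

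**We always take $N\to\infty$ first.** The predictions are then deterministic (Appendix A). A superscript $\infty$ denotes the further limit $L\to\infty$ of the ResNet (1), which exists by Proposition 3.

## 3 A First-Order Barrier for Untied Networks

### 3.1 A Two-Sample Task

Let $x_0,x_1$ be orthogonal with squared norm $D$, and give them labels $y$ and $1$. With the loss $\frac12(f-\text{label})^2$, take one SGD step on $x_0$ and then one on $x_1$. Let $F$ be the final prediction at $x_1$. Fix a compact box $\mathcal B\subset(0,\infty)^3$, with nonempty interior, of rates $\boldsymbol\eta=(\eta_{\rm in},\eta,\eta_{\rm out})$.

**Proposition 1 (Barrier).** *Let $\phi(h)=h$ and $y=1$. There is $c=c(\mathcal B)>0$ such that, for every $L\ge1$ and every untied wiring,*

$$\max_{\beta\in[0,1],\ \boldsymbol\eta\in\mathcal B}|F-F^\infty|\ge \frac cL.$$

*If $\lambda\equiv1$, then $\max_{\boldsymbol\eta\in\mathcal B}|F-F^\infty|\ge c(\mathcal B,\beta)/L$ at each fixed $\beta>0$. In that case the wiring may also depend on $\beta$.*

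### 3.2 The ResNet Is Extremal

A *path* is a sequence $0=j_0<j_1<\dots<j_{n+1}=L+1$. It visits $n$ blocks and has weight $\beta^{2n}\prod_k A_{j_{k+1}j_k}^2$. Let $H$ be the total weight of all paths. When $H>0$, draw a path with probability proportional to its weight. Let $\pi_k$ be the probability that it visits block $k$, and let $\bar n=\sum_{k=1}^L\pi_k$ be its mean length.

**Proposition 2 (Kurtosis and path length).** *Let $\phi(h)=h$. For an untied wiring with $H>0$, let $J=\partial h_{\rm out}/\partial z_0$ at initialization and $S=\lim_N N^{-1}\operatorname{tr}(J^\top J)^2$. Then $N^{-1}\operatorname{tr}J^\top J\to H$ and*

$$\frac{S}{H^2}\ \le\ 1+2\bar n-\sum_{k=1}^L\pi_k^2\ \le\ 1+2\bar n-\frac{\bar n^2}{L}.\tag{4}$$

*The ResNet attains equality in both inequalities.*

The infinite-depth ResNet has $S/H^2=1+2\bar n$. Every finite wiring falls short of this relation by at least $\bar n^2/L$. We prove Proposition 1 by showing that two SGD steps detect the shortfall.

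### 3.3 The Lazy Limit Has No Such Barrier

Take $A_{i,i-1}=1$ for $i\le L$, $A_{L+1,j}=1/\sqrt{j!}$, all other coefficients zero, and $\lambda\equiv1$. With $\tau=\beta^2$, this gives $H=\sum_{j\le L}\tau^j/j!$. By Appendix B.1, the initial tangent kernel of the linear network is

$$\Big[(\eta_{\rm in}+\eta_{\rm out})H+\eta\,\tau\,\partial_\tau H\Big]\frac{x\cdot x'}{D}.$$

For $\beta\le1$ it is within $O(1/L!)$ of the infinite-depth kernel. This wiring is therefore very accurate when trained lazily, yet Proposition 1 applies to it once features move.

## 4 Second-Order Convergence to the Large Depth Limit

### 4.1 The Midpoint Block

For even $L$, group the hidden matrices into $L/2$ pairs $(W,\widetilde W)$. The *midpoint network* applies one block per pair:

$$\boxed{\ h\mapsto h+\beta\sqrt{\frac{2}{LN}}\;W\,\phi\!\Big(h+\frac{\beta}{\sqrt{2LN}}\,(W+\widetilde W)\,\phi(h)\Big).\ }\tag{5}$$

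It is trained by (3) with $\lambda\equiv1$. Once $W+\widetilde W$ is formed, the block uses two matrix products and two activations, as two layers of (1) do.

To interpret it, view $\sqrt\sigma\,W$ as the increment of a matrix Brownian motion over a step $\sigma=2/L$. Then $\frac{\sqrt\sigma}{2}(W+\widetilde W)$ is the increment over the first half of that step. Its variance and its covariance with the full increment both equal $\sigma/2$, and the proof uses both equalities. An independent inner matrix can match only the first. The classical midpoint rule, which omits $\widetilde W$, matches only the second.

**Proposition 3 (Second order).** *Fix $\phi$, $T$, the inputs and the error signals as in Section 2, and let the hyperparameters range over a compact box $\Omega$. There are smooth functions $f_t^\infty$ on $\Omega$ such that, for all $k\ge0$ and $t\le T$,*

$$\|f_t^{{\rm Res},L}-f_t^\infty\|_{C^k(\Omega)}\le \frac{C_k}{L},\qquad \|f_t^{{\rm mid},L}-f_t^\infty\|_{C^k(\Omega)}\le\frac{C_k}{L^2}.$$

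*The constant $C_k$ is independent of $L$. It depends on $\phi$ only through upper bounds on $|\phi(0)|$ and on finitely many derivatives of positive order.*

The first estimate is the rate predicted by Bordelon et al. We include it to identify the limit. The exponent in the second is exact for this block: for linear $\phi$, the initial feature kernel has gain

$$\big(1+\tau\sigma+\tfrac12\tau^2\sigma^2\big)^{1/\sigma}=e^\tau\big(1-\tfrac16\tau^3\sigma^2+O(\sigma^3)\big).$$

### 4.2 Consequences for Hyperparameter Transfer

**Proposition 4.**

*(a) In the setting of Proposition 3, consider a validation loss that is a smooth function of the predictions. Suppose its limit has a unique minimizer, interior to $\Omega$ and with positive definite Hessian. Then every minimizer for the midpoint network is within $O(L^{-2})$ of it.*

*(b) Let $\phi(h)=h$ and take an untied wiring with $\lambda\ge0$. In the two-sample task, multiply $\boldsymbol\eta$ by $s>0$. Let $s_*$ be the value giving zero final loss at $x_1$, with $s_*=\infty$ if there is none. Then $\sup|s_*-s_*^\infty|\ge c'(\mathcal B)/L$, where the supremum is over $y\in\{0,1\}$, $\beta\in[0,1]$ and $\boldsymbol\eta\in\mathcal B$.*

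*(c) Suppose $\phi(0)=0\ne\phi'(0)$, and use the activation $\phi_\alpha(h)=\phi(\alpha h)/(\alpha\phi'(0))$. In the two-sample task with $y=1$, take the supremum of $|F-F^\infty|$ over $\alpha\in(0,1]$, $\beta\in[0,1]$ and $\boldsymbol\eta\in\mathcal B$. It is at least $c/L$ for every untied wiring and at most $C/L^2$ for the midpoint network.*

Using $\phi_\alpha$ amounts to using $\phi$ with rescaled input, branch and output multipliers. Part (c) thus extends the separation to tanh, GELU and SiLU, provided accuracy is required uniformly down to small input scales.

## 5 Related Works

The feature-learning depth limit was introduced by Bordelon et al. (2023) and Yang et al. (2023). Zhang and Hayou (2026) prove a joint rate $N^{-1/2}+L^{-1/2}$ for linear networks with clipped gradients and observe a depth rate near $1/L$ numerically. Yao, Wu and Gao (2025) state a first-order depth bound for a forward–backward SDE description. The error estimates for two-layer blocks by Chaintron, Chizat and Maass (2026), Gibson and Reisinger (2026), and Zhou and Bordelon (2026) also contain a $1/L$ term. These works analyze prescribed residual recursions. We know of no earlier lower bound over all wirings, and no second-order approximation of the trained $1/\sqrt L$ limit.

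Runge–Kutta blocks are established for neural ODEs (Queiruga et al., 2020), and Ninomiya and Ma (2025) build networks from high-order SDE solvers. Auxiliary noise is a standard ingredient of weak second-order schemes (Kloeden and Platen, 1992), and (5) borrows this idea together with Lévy's midpoint construction of Brownian motion. Here the noise is also the trainable parameter and reappears, transposed, in every backward pass, so the usual weak error theory does not apply. Proposition 1 resembles the Clark–Cameron (1980) barrier for pathwise approximation, although it concerns deterministic predictions.

The view of a ResNet as an ensemble of paths is due to Veit et al. (2016). Tarnowski et al. (2019) computed its limiting Jacobian spectrum. Proposition 2 adds the comparison with all other wirings. Our upper bound combines Lindeberg's replacement method with Gaussian integration by parts. Regrouping adjacent layers also appears in Zhou and Bordelon (2026).

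## 6 Discussion

Among untied wirings, the parameterization of Bordelon et al. already has the best possible worst-case order in depth. One reuse of a matrix per block doubles that order. At infinite width, a proxy of depth $O(\varepsilon^{-1/2})$ then achieves an accuracy $\varepsilon$ for which untied proxies can need depth of order $\varepsilon^{-1}$.

**Limitations.** We make no claim at finite width, and our constants depend on the training horizon. ReLU, Adam, normalization and multi-layer branches are not covered. The lower bound uses a linear or nearly linear task and varies three learning rates. It does not address learned or input-dependent skip coefficients. We report no experiments.

**Future Directions.** We do not know whether more weight reuse can give every order of accuracy or meets a further barrier. It would also be useful to find the widths at which the gain from (5) becomes visible.

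# Appendix

## A The $N\to\infty$ Limit at Fixed $L$

We use the Master Theorem for tensor programs (Yang, 2020; Yang and Hu, 2021), a rigorous form of the dynamical mean field theory (DMFT) at fixed depth.

Consider a finite computation that starts from independent standard Gaussian vectors and $N\times N$ matrices. It may multiply by $W/\sqrt N$ or its transpose, take coordinate averages, and apply coordinatewise pseudo-Lipschitz functions of earlier vectors and scalars. Then every average converges almost surely to the corresponding expectation in a single-site process, defined by

$$\frac{Wp}{\sqrt N}\ \rightsquigarrow\ u_p+\sum_q\mathbb E\Big[\frac{\partial p}{\partial r_q}\Big]q,\qquad \frac{W^\top q}{\sqrt N}\ \rightsquigarrow\ r_q+\sum_p\mathbb E\Big[\frac{\partial q}{\partial u_p}\Big]p.\tag{6}$$

Each sum runs over earlier products with the same matrix in the opposite direction. The sources are centered and jointly Gaussian, with $\mathbb Eu_pu_{p'}=\mathbb Epp'$ and $\mathbb Er_qr_{q'}=\mathbb Eqq'$. Sources for different matrices or directions are independent of each other and of the initial vectors. Derivatives treat the sources as separate variables and hold deterministic coefficients fixed. Covariances may be singular.

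## B Proof of the Barrier

In this appendix $\phi(h)=h$ and $\langle v,v'\rangle=v\cdot v'/N$. Limits are in probability, and $A_{ij}=0$ for $j\ge i$. Define forward and backward path weights by $V_0=G_{L+1}=1$ and

$$V_i=\beta^2\sum_{j<i}A_{ij}^2V_j,\qquad G_i=\beta^2\sum_{k>i}A_{ki}^2G_k\qquad(1\le i\le L).$$

The paths using the edge $j\to i$ have total weight $V_jA_{ij}^2G_i$. Let $H_j$ be the total weight of the paths through block $j$.

### B.1 Exact Solution of the Two-Sample Task

**Lemma 1.** *We have $F=K+y^2Q$, where*

$$K=H(\eta_0+\eta_{L+1})+\sum_{j=1}^LH_j\eta_j$$

*and $Q$ is a homogeneous cubic in $\eta_0,\dots,\eta_{L+1}$. The cubic is nonnegative for nonnegative rates, and its coefficient of $\eta_0\eta_{L+1}^2$ is $S$.*

*Proof.* The initial embeddings $u,u'$ of $x_0,x_1$ are independent standard Gaussian vectors. Let $J_{ij}=\partial h_i/\partial z_j$ at initialization. These matrices have operator norms bounded in probability. On the first sample, the forward and backward vectors are $h_i=J_{i0}u$ and $g_j=J_{L+1,j}^\top w$. By (6),

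$$\langle h_{L+1},h_{L+1}\rangle\to H,\qquad\langle g_0,g_0\rangle\to H,\qquad \beta^2\langle h_j,h_j\rangle\langle g_j,g_j\rangle\to H_j.$$

We use two facts about a standard Gaussian vector. Its normalized inner product with an independent vector of norm $O(\sqrt N)$ tends to zero. Its normalized quadratic form in an independent matrix of bounded norm concentrates at the normalized trace.

The first error signal is $\Delta=y-f_0\to y$. The first step makes the following changes:

- It adds $\Delta\eta_0g_0$ to $u$.
- It adds $\Delta\eta_j\beta^2g_j\langle h_j,\cdot\rangle$ to $\beta W^j/\sqrt N$.
- It adds $\Delta\eta_{L+1}h_{L+1}$ to $w$.

It neither uses nor changes $u'$. Let primes denote quantities for $x_1$ after this step. Then $u'$ is independent of all $J'_{ij}$ and $g'_j$. In particular $f_1\to0$, so the second error signal tends to one.

The output is affine in each parameter block. Expand it in the increments of the second step. Every term with two or more increments contains a factor $\langle h_i',J'_{ij}g'_j\rangle$. This factor tends to zero because $h_i'=J'_{i0}u'$. Hence

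$$F=\lim\Big[\eta_0\langle g_0',g_0'\rangle+\beta^2\sum_{j=1}^L\eta_j\langle h_j',h_j'\rangle\langle g_j',g_j'\rangle+\eta_{L+1}\langle h'_{L+1},h'_{L+1}\rangle\Big].\tag{7}$$

The difference $J'_{j0}-J_{j0}$ has bounded rank and norm. Thus $\langle h'_j,h'_j\rangle$ has the same limit as $\langle h_j,h_j\rangle$.

Next expand $g'_j$ in the increments of the first step. Terms with two or more increments contain a factor $\langle h_i,J_{ik}g_k\rangle\to0$. Up to an error of norm $o(\sqrt N)$, we get

$$g_j'=g_j+y\,d_j,\qquad d_j=\eta_{L+1}J_{L+1,j}^\top h_{L+1}+\beta^2\sum_{j<i\le L}\eta_i\langle g_i,g_i\rangle J_{ij}^\top h_i.$$

Since $d_j$ is linear in $u$, we have $\langle g_j,d_j\rangle\to0$. Also $\langle d_j,d_j\rangle$ converges to a nonnegative quadratic form in the rates. Substituting in (7) gives $F=K+y^2Q$, where $K$ is the initial tangent kernel at $x_1$. When the hidden rates vanish,

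$$Q=\eta_0\eta_{L+1}^2\lim\langle J^\top Ju,J^\top Ju\rangle=\eta_0\eta_{L+1}^2S.\qquad\blacksquare$$

### B.2 Proof of Proposition 2

The limit $N^{-1}\operatorname{tr}J^\top J\to H$ follows from $\langle Ju,Ju\rangle\to H$. To compute $S$, backpropagate $h_{L+1}$ in place of $w$. The vectors $e_j=J_{L+1,j}^\top h_{L+1}$ satisfy

$$e_j=A_{L+1,j}h_{L+1}+\sum_{j<i\le L}A_{ij}\,\frac{\beta}{\sqrt N}(W^i)^\top e_i.$$

In the single-site process, the $z_j$ are independent centered Gaussians with variances $V_j$. Downward induction in (6) gives $\beta^2\,\partial e_i/\partial z_i=G_i$ and

$$e_j=\sum_{j<i\le L}A_{ij}r_i+\sum_{j<i\le L+1}A_{ij}G_ih_i.$$

Here the $r_i$ are independent of each other and of the $z_j$, with variances $\beta^2\mathbb Ee_i^2$. Therefore

$$\mathbb Ee_j^2=\beta^2\sum_{j<i\le L}A_{ij}^2\,\mathbb Ee_i^2+\sum_{k=0}^LV_k\Big(\sum_iA_{ij}A_{ik}G_i\Big)^2.$$

Multiply by $V_j$ and sum over $0\le j\le L$. The terms $V_i\mathbb Ee_i^2$ with $i\ge1$ cancel, leaving $\mathbb Ee_0^2=S$ on the left. With $\Psi_{ij}=A_{ij}\sqrt{G_iV_j/H}$, the result is

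$$\frac S{H^2}=\|\Psi^\top\Psi\|_F^2=\sum_{i,k=1}^{L+1}(\Psi_i\cdot\Psi_k)^2,$$

where $\Psi_i$ is row $i$.

The number $\Psi_{ij}^2$ is the probability that the random path uses the edge $j\to i$. Hence $|\Psi_k|^2=\pi_k$ for $k\le L$, and $|\Psi_{L+1}|^2=1$. Row $k$ is supported on columns $j<k$, so Cauchy–Schwarz gives, for $k\le L$,

$$\sum_{i>k}(\Psi_i\cdot\Psi_k)^2\le\pi_k\sum_{j<k<i}\Psi_{ij}^2=\pi_k(1-\pi_k).$$

The equality holds because a path either visits $k$ or jumps over it along exactly one edge. Summing over $k$ yields

$$\frac S{H^2}\le1+\sum_{k=1}^L\big[\pi_k^2+2\pi_k(1-\pi_k)\big].$$

This is the first inequality in (4). The second is Cauchy–Schwarz again.

For the ResNet, $A_{ij}$ does not depend on $i>j$, so the truncated rows are proportional. All $\pi_k$ equal $\tau/(L+\tau)$, where $\tau=\beta^2$. Both inequalities are therefore equalities. ∎

### B.3 Proof of Proposition 1

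For the ResNet, $H=(1+\tau/L)^L\to e^\tau$, $\bar n\to\tau$ and $S/H^2\to1+2\tau$.

Take any untied wiring and let $\varepsilon$ be the maximum in Proposition 1. We may assume that $\varepsilon$ is below a small constant depending only on $\mathcal B$, since otherwise the claim is immediate. By Lemma 1, $F$ and $F^\infty$ are polynomials of degree at most three in $\boldsymbol\eta$. All norms on this space of polynomials are equivalent. Comparing the coefficients of $\eta_{\rm in}$, $\eta_{\rm out}$ and $\eta_{\rm in}\eta_{\rm out}^2$ gives, for all $\tau\in[0,1]$,

$$\lambda_0H=e^\tau+O(\varepsilon),\qquad\lambda_{L+1}H=e^\tau+O(\varepsilon),\qquad\lambda_0\lambda_{L+1}^2S=e^{2\tau}(1+2\tau)+O(\varepsilon).\tag{8}$$

The implied constants depend only on $\mathcal B$.

In particular $H>0$ and $\lambda_{L+1}S/H^2=1+2\tau+O(\varepsilon)$. At $\tau=0$ the Jacobian is a multiple of the identity, so $S/H^2=1$. Hence $\lambda_{L+1}=1+O(\varepsilon)$, and

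$$S/H^2=1+2\tau+O(\varepsilon)\quad\text{on }[0,1].$$

The definition of the path weights gives $\bar n=\tau\,\partial_\tau\log H$. By (8), $\log H(1)-\log H(\tfrac12)=\tfrac12+O(\varepsilon)$. The mean value theorem supplies $\tau\in[\tfrac12,1]$ with $\bar n=\tau+O(\varepsilon)\ge\tfrac14$. At this point, (4) gives

$$\frac1{16L}\le\frac{\bar n^2}{L}\le1+2\bar n-\frac S{H^2}=O(\varepsilon).$$

Now let $\lambda\equiv1$ and fix $\tau>0$. At this $\tau$, (8) gives $S/H^2=1+2\tau+O(\varepsilon)$ directly. The coefficient of $\eta$ gives $H\bar n=\tau e^\tau+O(\varepsilon)$, so $\bar n=\tau+O(\varepsilon)$. Inequality (4) again gives $\bar n^2/L=O(\varepsilon)$, with constants now also depending on $\tau$. ∎

## C DMFT Estimates That Are Uniform in Depth

### C.1 A Common Form for Both Blocks

A *cell* has its own weight matrices and three coefficient vectors $a,b,c$. With $W(v)=\beta N^{-1/2}\sum_\ell v_\ell W^\ell$, it maps $h$ to $h^+$ by

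$$m=h+W(a)\phi(h),\qquad h^+=h+W(b)\phi(h)+W(c)\big(\phi(m)-\phi(h)\big).$$

Let $\Gamma$ be the Gram matrix of $(a,b,c)$, and call $\operatorname{tr}\Gamma$ the *size* of the cell. We use two special cells with step $\sigma$:

- The Euler cell $\mathsf E_\sigma$ has $a=c=0$ and $|b|^2=\sigma$. Block (1) is $\mathsf E_{1/L}$.
- The midpoint cell $\mathsf M_\sigma$ has $b=c=\sqrt\sigma(1,0)$ and $a=\frac{\sqrt\sigma}2(1,1)$. Block (5) is $\mathsf M_{2/L}$.

Apply (6) to a stack of cells trained by (3). Within one cell and one pass $t$, the features and backpropagated gradients satisfy

$$\begin{aligned}
&m=h+U_a,\qquad h^+=h+U_b+U_c,\\
&g=g^++\phi'(h)(R_a+R_b)+\big(\phi'(m)-\phi'(h)\big)R_c.
\end{aligned}\tag{9}$$

For $\mu\in\{a,b,c\}$, the field $U_\mu$ represents $W(\mu)p_\mu$ and $R_\mu$ represents $W(\mu)^\top q_\mu$, where

$$p_a=p_b=\phi(h),\quad p_c=\phi(m)-\phi(h),\qquad q_b=q_c=g^+,\quad q_a=\phi'(m)R_c.$$

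Explicitly,

$$U^t_\mu=u^t_\mu+\sum_{s<t,\,\nu}C^{ts}_{\mu\nu}q^s_\nu,\qquad R^t_\mu=r^t_\mu+\sum_{s\le t,\,\nu}\bar C^{ts}_{\mu\nu}p^s_\nu.\tag{10}$$

Let $\Sigma$ and $\bar\Sigma$ be the covariances of the sources $u$ and $r$. With $\Delta_{tt}=0$,

$$\begin{aligned}
\Sigma^{ts}_{\mu\nu}&=\Gamma_{\mu\nu}\,\beta^2\,\mathbb E[p^t_\mu p^s_\nu],&
C^{ts}_{\mu\nu}&=\Gamma_{\mu\nu}\,\beta^2\,\mathbb E\big[\eta\Delta_{ts}\,p^t_\mu p^s_\nu+\partial p^t_\mu/\partial r^s_\nu\big],\\
\bar\Sigma^{ts}_{\mu\nu}&=\Gamma_{\mu\nu}\,\beta^2\,\mathbb E[q^t_\mu q^s_\nu],&
\bar C^{ts}_{\mu\nu}&=\Gamma_{\mu\nu}\,\beta^2\,\mathbb E\big[\eta\Delta_{ts}\,q^t_\mu q^s_\nu+\partial q^t_\mu/\partial u^s_\nu\big].
\end{aligned}\tag{11}$$

The terms containing $\eta$ come from the weight updates, and the derivatives are the response terms in (6). Different cells have independent sources. The boundary conditions are

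$$h^t_{\rm in}=z^t+\eta_{\rm in}\sum_{s<t}\Delta_{ts}\frac{x_t\cdot x_s}{D}g^s_{\rm in},\qquad w^t=w+\eta_{\rm out}\sum_{s<t}\Delta_{ts}\phi(h^s_{\rm out}),$$

together with $g^t_{\rm out}=w^t\phi'(h^t_{\rm out})$ and $f_t=\mathbb E[w^t\phi(h^t_{\rm out})]$. Here $z^t$ and $w$ are coordinates of the initial embeddings and readout.

Collect a cell's order parameters as $\zeta=(\Sigma,\bar\Sigma,C,\bar C)$, and call $C,\bar C$ its *drifts*. We abbreviate (11) as the entrywise product $\zeta=\Gamma\circ\mathcal M$, where the *moments* $\mathcal M$ are the factors $\beta^2\mathbb E[\cdots]$.

To *open* a cell is to drop its equation (11) and treat $\zeta$ as a free parameter, with entries in $[-1,1]$ and positive semidefinite covariances. The system is still solved sequentially, and the moments of the open cell are still defined.

### C.2 Uniform Smoothness

**Lemma 2.** *Consider any stack of cells of total size at most $4$, with at most two cells open. Let $\vartheta$ collect the hyperparameters and the open order parameters. The predictions and the moments of every cell are smooth in $\vartheta$, up to the boundary of its domain. Each derivative, including order zero, is bounded independently of the stack.*

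*Proof.* Assign size $1$ to open cells. Let $\xi$ list all Gaussian sources, and write $\Xi_{ij}=\mathbb E\xi_i\xi_j$ and $\partial_i=\partial/\partial\xi_i$. Gaussian interpolation (Price's formula), which is valid for singular covariances, gives

$$\partial_\vartheta\,\mathbb EX=\mathbb E\Big[\partial_\vartheta X+\frac12\sum_{i,j}(\partial_\vartheta\Xi_{ij})\,\partial_i\partial_jX\Big].\tag{12}$$

For a fixed stack, induction along the computation shows that every field $X(\vartheta,\xi)$ is smooth, with derivatives of polynomial growth in $\xi$, and that every moment is smooth. It remains to make the bounds uniform.

*Closure rules.* Call a family of fields *tame* if every mixed derivative in $(\vartheta,\xi)$ is bounded in every $L^p$ with $p<\infty$. The bound may depend on the order and on $p$, but not on the stack, on $\vartheta$, or on any index. Suppose that the order parameters involved, and their $\vartheta$-derivatives, are $O(\delta)$ in each cell of size $\delta$. Then the following rules hold.

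1. Tameness is preserved by sums and products of boundedly many fields, and by composition with $\phi$ or $\phi'$. It is also preserved by sums over cells weighted by order parameters.
2. If the $X_i$ are tame, so is $\sum_iX_i\xi_i$.
3. Expectations of tame fields have bounded $\vartheta$-derivatives.

Rule 1 follows from the chain rule and the Hölder and Minkowski inequalities. Each cell has boundedly many sources, so $\sum_{ij}|\partial_\vartheta^k\Xi_{ij}|=O(1)$ for every $k\ge0$. Rule 3 then follows from (12).

For rule 2, expand an even moment of $\sum_iX_i\xi_i$ and integrate by parts in each explicit factor $\xi_i$. Each factor either pairs with another, giving $\Xi_{ii'}$, or becomes $\sum_j\Xi_{ij}\partial_j$ acting on the product of the $X$'s. The total is at most a constant times a sum of powers of $\sum_{ij}|\Xi_{ij}|$. A derivative of $\sum_iX_i\xi_i$ is a sum of the same form plus boundedly many tame terms, so the same bound applies to it.

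In all three rules, a conclusion of order $k$ in $\vartheta$ uses only hypotheses of order at most $k$ in $\vartheta$.

*Induction over sweeps.* Order the forward and backward sweeps chronologically. Call earlier sweeps and the boundary Gaussians *old*. Assume that old fields are tame and that old order parameters are $O(\delta)$ with all derivatives. By rule 3, the error signals needed in the current sweep have bounded derivatives.

Number the current matrix products $\mu=1,2,\dots$ in order of execution. Within a cell, this order is $a,b,c$ forward and $c,b,a$ backward. Product $\mu$ lies in a cell of size $\delta_\mu$. It has an input $X_\mu$, which is a $p$ or a $q$, and by (10) an output

$$Y_\mu=\xi_\mu+C_\mu\cdot Z_\mu.$$

Here $C_\mu$ is a row of drifts and $Z_\mu$ is a vector of old fields of bounded dimension. Unrolling (9) shows that $X_\mu$ is a signed sum of at most two terms

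$$\psi\Big(B_\mu+\sum_{\nu<\mu}B_{\mu\nu}Y_\nu\Big).\tag{13}$$

The $B$'s are tame and depend only on old sources. The function $\psi$ is $\phi$ in a forward sweep and the identity in a backward sweep.

Let $\zeta_\mu$ collect $C_\mu$ and the covariances of $\xi_\mu$ with itself and earlier sources. Let $\mathcal M_\mu$ be the corresponding moments.

*Order zero.* Put

$$\rho_\mu=1+\|X_\mu\|_2+\max_{j\text{ old}}\|\partial_jX_\mu\|_2.$$

By (11), for old $j$,

$$|C_\mu|\lesssim\delta_\mu\rho_\mu,\qquad|\Xi_{\mu j}|\lesssim\delta_\mu\rho_\mu,\qquad|\Xi_{\mu\mu'}|\lesssim\delta_\mu\rho_\mu\rho_{\mu'}.$$

These bounds hold trivially in open cells. Covariances between different cells vanish. For tame $B_\nu$ depending only on old sources, integration by parts gives

$$\mathbb E\Big(\sum_{\nu<\mu}B_\nu\xi_\nu\Big)^2=\sum_{\nu,\nu'<\mu}\Big(\Xi_{\nu\nu'}\,\mathbb EB_\nu B_{\nu'}+\sum_{j,j'\text{ old}}\Xi_{\nu j}\Xi_{\nu'j'}\,\mathbb E\,\partial_j\partial_{j'}(B_\nu B_{\nu'})\Big)\lesssim\sum_{\nu<\mu}\delta_\nu\rho_\nu^2.$$

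The last step uses $(\sum\delta_\nu\rho_\nu)^2\lesssim\sum\delta_\nu\rho_\nu^2$, which also controls the drift terms in (13). Apply these estimates to (13) and to its derivative in an old source. Since $\psi'$ is bounded,

$$\rho_\mu^2\lesssim1+\sum_{\nu<\mu}\delta_\nu\rho_\nu^2.$$

The discrete Gronwall inequality gives $\rho_\mu=O(1)$. Hence $\mathcal M_\mu=O(1)$ and $\zeta_\mu=O(\delta_\mu)$.

*Higher orders.* Suppose that the derivatives of every current $\zeta_\nu$ of order less than $k$ are $O(\delta_\nu)$. The moments $\mathcal M_\mu$ are combinations of $\mathbb E[X_\mu X']$ and $\mathbb E\,\partial_jX_\mu$, where $X'$ is $X_\mu$ or an earlier input and $j$ is old. Differentiate them $k$ times using (12) and (13).

Terms containing no $k$th derivative of a current $\zeta_\nu$ are bounded by rules 1–3. In each remaining term, all $k$ derivatives fall on one entry of one $\zeta_\nu$ with $\nu<\mu$. Its cofactor is the expectation of a derivative of the integrand in one drift or in two sources. This is bounded by the closure rules at order zero. Therefore

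$$|\partial_\vartheta^k\mathcal M_\mu|\lesssim1+\sum_{\nu<\mu}|\partial^k_\vartheta\zeta_\nu|\lesssim1+\sum_{\nu<\mu}\delta_\nu|\partial_\vartheta^k\mathcal M_\nu|,$$

where open cells contribute only to the constant. Gronwall's inequality completes the induction on $k$. Rules 1 and 2 now show that the current fields are tame. This completes the induction over the at most $2(T+1)$ sweeps.

For each fixed $k$, the argument uses $\phi$ only through $|\phi(0)|$ and bounds on finitely many derivatives. ∎

## D Proof of Second-Order Convergence

All errors in this appendix are measured in $C^k(\Omega)$ for a fixed $k$.

### D.1 The Overlap $a\cdot c$ Is Invisible to Second Order

**Lemma 3.** *Fix the stack outside two adjacent cells, with total size at most $3$. Let the two cells have Gram matrices $\Gamma,\Gamma'$ and combined size $\delta\le1$. Then*

$$f_t=P(\Gamma,\Gamma')+O(\delta^3),$$

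*where $P$ is a polynomial of degree at most two that involves neither $\Gamma_{ac}$ nor $\Gamma'_{ac}$. The coefficients of $P$ and the implied constant are bounded independently of the stack.*

*Proof.* Open both cells and let $\zeta$ denote their combined order parameters. Write $f_t(\zeta)$ and $\mathcal M(\zeta)$ for the resulting prediction and moments, and put $\boldsymbol\Gamma=(\Gamma,\Gamma')$. The actual network satisfies $\zeta=\boldsymbol\Gamma\circ\mathcal M(\zeta)$.

Lemma 2 with no open cells gives $\zeta=O(\delta)$. We may assume that $\delta$ is small enough for $\zeta$ to lie in the domain of the open system, since otherwise the estimate follows from boundedness. Let $\zeta_1=\boldsymbol\Gamma\circ\mathcal M(0)$. Taylor's theorem and Lemma 2 give

$$f_t=f_t(0)+\mathrm Df_t(0)\Big[\zeta_1+\boldsymbol\Gamma\circ\big(\mathrm D\mathcal M(0)\zeta_1\big)\Big]+\frac12\mathrm D^2f_t(0)[\zeta_1,\zeta_1]+O(\delta^3).\tag{14}$$

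Call an entry *mixed* if its subscripts are $ac$ or $ca$. By (14), it suffices to show that $\mathcal M(0)$ and $\mathrm Df_t(0)$ both vanish on mixed entries.

*The moments.* At $\zeta=0$, the sources and drifts of the open cells vanish. Thus $p_c=q_a=0$, and all mixed products have zero mean.

With zero drifts, $p_c$ vanishes whenever $u_a=0$, and $q_a$ vanishes whenever $r_c=0$. This gives $\partial p_c/\partial r_a=\partial q_a/\partial u_c=0$.

By (9), the sources $u_a,r_c$ reach the streams $h,g$ only through $(\phi'(h+u_a)-\phi'(h))r_c$. Its first derivatives vanish at $u_a=r_c=0$. This gives $\partial p_a/\partial r_c=\partial q_c/\partial u_a=0$. These statements hold for all time indices.

*The prediction.* Keep one open cell at zero and restrict the other in three ways.

- Let only $\Sigma$ be nonzero. Then $g=g^+$ and $h^+=h+u_b+u_c$. The prediction does not depend on covariances involving $u_a$.
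- Let only $\bar\Sigma$ be nonzero. Then $m=h^+=h$ and $g=g^++\phi'(h)(r_a+r_b)$. The prediction does not depend on covariances involving $r_c$.
- Let only one mixed drift be nonzero. The entry $C_{ca}$ multiplies $q_a=0$, and $\bar C_{ac}$ multiplies $p_c=0$. The entry $C_{ac}$ changes $m$ while $R_c=0$, and $\bar C_{ca}$ changes $R_c$ while $m=h$. In each case $h^+=h$ and $g=g^+$.

Each mixed partial derivative of $f_t$ therefore vanishes on the relative interior of one of these sets. By continuity it vanishes at zero. ∎

### D.2 Merging Adjacent Cells

**Lemma 4.** *Consider a stack of Euler and midpoint cells with total step $1$.*

1. *Replacing $\mathsf E_{\sigma+\sigma'}$ by $\mathsf E_\sigma\mathsf E_{\sigma'}$ or by $\mathsf M_{\sigma+\sigma'}$ changes $f_t$ by $O((\sigma+\sigma')^2)$.*
2. *Replacing $\mathsf M_{\sigma+\sigma'}$ by $\mathsf M_\sigma\mathsf M_{\sigma'}$ changes $f_t$ by $O((\sigma+\sigma')^3)$.*

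*The constants are independent of the stack.*

*Proof.* Such a stack has total size at most $5/2$. By Lemma 2 we may assume $\sigma+\sigma'$ is small. We determine the form of $P$ in Lemma 3 from exact identities between networks. Each identity passes to $P$ by scaling the Gram matrices to zero.

Write $\sigma=\Gamma_{bb}$ and $\sigma'=\Gamma'_{bb}$. A cell with $a=0$ or $c=0$ acts as $\mathsf E_\sigma$. Consider a monomial of $P$ that does not contain both an $a$-entry and a $c$-entry of the same cell. It survives after setting a suitable one of $a,c$ to zero in each cell. The remaining Gram entries then range over a cone with nonempty interior, on which $f_t$ depends only on $\sigma,\sigma'$. So this monomial involves only $\sigma$ and $\sigma'$.

A zero cell is the identity, so $P(\Gamma,0)=P(0,\Gamma)$. Together with Lemma 3, these facts give

$$P=P_0+P_1(\sigma+\sigma')+P_2(\sigma^2+\sigma'^2)+P_3\sigma\sigma'+\Pi(\Gamma)+\Pi(\Gamma'),$$

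where $\Pi$ is bilinear in $(\Gamma_{aa},\Gamma_{ab})$ and $(\Gamma_{cc},\Gamma_{bc})$. The linear part depends only on the total step, which proves part 1.

Let $P_4$ be the sum of the four coefficients of $\Pi$. Two Euler layers can be written as a single cell with $a\perp c$, $|a|^2=\sigma$, $|c|^2=\sigma'$ and $b=a+c$. This cell has $\Gamma_{aa}=\Gamma_{ab}=\sigma$ and $\Gamma_{cc}=\Gamma_{bc}=\sigma'$. Equating the two descriptions gives

$$P_2(\sigma^2+\sigma'^2)+P_3\sigma\sigma'=P_2(\sigma+\sigma')^2+P_4\sigma\sigma',$$

so $P_3=2P_2+P_4$.

The midpoint cell has $\Gamma_{aa}=\Gamma_{ab}=\sigma/2$ and $\Gamma_{cc}=\Gamma_{bc}=\sigma$, so $\Pi=P_4\sigma^2/2$. For two midpoint cells we obtain

$$P=P_0+P_1(\sigma+\sigma')+\tfrac12P_3(\sigma+\sigma')^2.$$

This depends only on the total step, which proves part 2. ∎

### D.3 Proof of Proposition 3

Let $E_n$ and $M_n$ be the prediction $f_t$ for $n$ equal Euler cells and $n$ equal midpoint cells, respectively.

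To compare $E_n$ with $E_{nn'}$, view each cell as $n'$ units. Repeatedly split a cell of $j\ge2$ units into cells of $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ units. The cells in generation $d$ have total step at most $1$, and each has step at most $(2/3)^d/n$. By Lemma 4,

$$\|E_n-E_{nn'}\|\lesssim\frac1n\sum_{d\ge0}(2/3)^d\lesssim\frac1n.$$

Thus $\|E_n-E_{n'}\|\lesssim1/n+1/n'$. The sequence converges in every $C^k(\Omega)$ to a smooth limit $f_t^\infty$, with error $O(1/n)$.

Replacing Euler cells by midpoint cells one at a time gives $\|M_n-E_n\|\lesssim1/n$. So $M_n$ has the same limit. Halving the midpoint cells one at a time gives $\|M_n-M_{2n}\|\lesssim n\cdot n^{-3}$. Therefore

$$\|M_n-f_t^\infty\|\le\sum_{d\ge0}\|M_{2^dn}-M_{2^{d+1}n}\|\lesssim\frac1{n^2}.$$

Take $n=L$ for the ResNet and $n=L/2$ for the midpoint network. The dependence on $\phi$ is inherited from Lemma 2. ∎

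## E Proof of Proposition 4

**(a)** Let $\mathcal L_L$ and $\mathcal L^\infty$ be the validation losses, with minimizers $\omega_L$ and $\omega^\infty$. Proposition 3 gives $\|\mathcal L_L-\mathcal L^\infty\|_{C^1}=O(L^{-2})$. Uniqueness implies $\omega_L\to\omega^\infty$, so $\nabla\mathcal L_L(\omega_L)=0$ for large $L$. Positive definiteness then gives

$$|\omega_L-\omega^\infty|\lesssim|\nabla\mathcal L^\infty(\omega_L)|=O(L^{-2}).$$

**(b)** By Lemma 1, $s_*(y)$ solves $sK+s^3y^2Q=1$ with $K,Q\ge0$. On $[0,1]\times\mathcal B$, both $K^\infty$ and $Q^\infty$ are bounded, and $K^\infty$ is bounded away from zero. Hence $s_*^\infty$ stays in a compact subset of $(0,\infty)$. We can recover the coefficients as

$$K=\frac1{s_*(0)},\qquad Q=\frac{1-s_*(1)K}{s_*(1)^3}.$$

A small uniform error $\varepsilon$ in $s_*$ therefore gives a uniform error $O(\varepsilon)$ in $K+Q$. Proposition 1 forces $\varepsilon\gtrsim1/L$.

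**(c)** We have $\phi_\alpha(0)=0$, and each derivative of $\phi_\alpha$ of positive order is bounded uniformly for $\alpha\in(0,1]$. Both estimates of Proposition 3 thus hold uniformly in $\alpha$. This gives the upper bound.

The formula $\phi_\alpha(h)=\frac{h}{\phi'(0)}\int_0^1\phi'(\alpha hv)\,dv$ extends smoothly to $\phi_0(h)=h$. For a fixed wiring, (6) computes $F$ through finitely many Gaussian expectations of smooth functions of polynomial growth. So $F$ is continuous at $\alpha=0$. So is $F^\infty$, as a uniform limit of such functions. The supremum over $\alpha\in(0,1]$ is therefore at least the error for the identity activation, and Proposition 1 applies. ∎
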